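# Annealed MAP estimation with arbitrary log-concave priors: necessary and sufficient schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

The GAMMA algorithm of Lagier et al. (2026) computes a Maximum a Posteriori (MAP) estimate from MMSE denoisers at vanishing noise levels $\sigma_k$, using a vanishing Tikhonov weight $\lambda_k$. Its convergence theorem assumes a positive log-concave prior whose logarithm has a bounded third derivative, and slowly varying schedules. We prove convergence for every log-concave prior, including nonsmooth, compactly supported and singular ones. We also determine exactly which schedules give convergence for all such priors, and which select the MAP estimate nearest to a reference point. For $\sigma_k^2\asymp k^{-\gamma}$ and $\lambda_k\asymp k^{-\beta}$, selection is guaranteed if and only if $\beta<\gamma/2$ and $\beta+\gamma\le1$. Without the Tikhonov term, convergence to a MAP estimate is guaranteed if and only if $2/3<\gamma\le 1$. We obtain exact criteria for positive priors too, and an exact selection criterion in the original smooth setting. All results cover the renoised variant.

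## 1 Introduction

Recovering an image from a noisy measurement $y$ is often formulated as the MAP problem
$$\min_{x\in\mathbb R^d}\ F(x):=f(x)-\tau\log p(x),$$
where $f$ is a data-fidelity term such as $\frac12\|\mathrm Ax-y\|^2$, $p$ is the prior and $\tau>0$. The prior is usually accessible only through denoisers. Regularization by Denoising (RED; Romano et al., 2017) inserts a denoiser into gradient descent, and annealed methods lower its noise level $\sigma_k$ along the iterations.

Pesme et al. (2025) proved that an annealed scheme solves the MAP problem when $\mathrm A=\mathrm{Id}$. Lagier et al. (2026) treated general convex $f$ with GAMMA, which adds a term $\frac{\lambda_k}2\|x-u\|^2$. They assume that $-\log p$ is finite and convex with a bounded third derivative. Their Theorem 7 shows that the iterates converge to the MAP estimate nearest to $u$ when
$$\sum_k\sigma_k^2\lambda_k=\infty,\qquad \frac{\sigma_k^2}{\lambda_k}\to0,\qquad \frac{\sigma_k^2-\sigma_{k+1}^2}{\sigma_{k+1}^2\lambda_{k+1}^2}\to0,\qquad \frac{\log(\lambda_k/\lambda_{k+1})}{\sigma_{k+1}^2\lambda_{k+1}}\to0. \tag{1}$$

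This excludes the usual convex image models: $\ell_1$ and total-variation priors are not differentiable, and priors supported in the pixel range $[0,1]^d$ are not positive. It also leaves open which conditions in (1) are needed, and whether annealed RED itself ($\lambda_k=0$) converges.

Our contributions are as follows.

- We prove that GAMMA and its renoised variant converge for every log-concave probability measure. No smoothness, positivity or full-dimensional support is needed.
- Among all schedules with nonincreasing $\sigma_k$, we characterize those that guarantee convergence and those that guarantee selection. Below the threshold, the iterates can oscillate forever, even for least squares with a uniform prior on a convex body in $\mathbb R^3$.
- In the smooth setting, we remove the last two conditions in (1), show that the first is necessary, and replace the second by the exact condition.

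## 2 The algorithm: Generalized Annealed MMSE Averaging (GAMMA)

### 2.1 Problem & Background

Let $\mu$ be a log-concave probability measure on $\mathbb R^d$, and let $E$ be the affine hull of its support. By Borell (1975), $\mu$ has a density $p=e^{-V}$ with respect to Lebesgue measure on $E$, with $V$ convex. We take $V$ lower semicontinuous and equal to $+\infty$ outside $E$. Write
$$F=f+\tau V,\qquad S=\operatorname{Argmin}F.$$

Let $p_\sigma$ be the density of $X+\sigma\varepsilon$, where $X\sim\mu$ and $\varepsilon\sim\mathcal N(0,\mathrm{Id})$ are independent. Tweedie's formula (Efron, 2011) reads
$$\mathrm{MMSE}_\sigma(x):=\mathbb E[X\mid X+\sigma\varepsilon=x]=x+\sigma^2\nabla\log p_\sigma(x).$$
We also have
$$0\preceq-\nabla^2\log p_\sigma\preceq\sigma^{-2}\mathrm{Id}. \tag{2}$$
The lower bound holds because convolution preserves log-concavity (Prékopa, 1973). The upper bound holds because the Hessian equals $\sigma^{-2}\mathrm{Id}-\sigma^{-4}\operatorname{Cov}(X\mid X+\sigma\varepsilon=x)$.

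### 2.2 Method formulation

A *schedule* consists of a positive nonincreasing sequence $\sigma_k\to0$ and a sequence $\lambda_k\in[0,1]$ with $\lambda_k\to0$. The weights $\lambda_k$ may vanish and need not be monotone. Set $\alpha_k=\sigma_k^2/(\sigma_k^2+\tau)$. Given $x_0,u\in\mathbb R^d$, we study
$$x_{k+1}=\alpha_k\big(x_k-\nabla f(x_k)-\lambda_k(x_k-u)\big)+(1-\alpha_k)\,\mathbb E\big[\mathrm{MMSE}_{\sigma_k}(x_k+\nu\sigma_k\varepsilon)\big]. \tag{3}$$
The choice $\nu=0$ is GAMMA and $\nu=1$ is Renoised-GAMMA, both as defined by Lagier et al. (2026).

## 3 Related works

**Link with previous methods.**

- **GAMMA.** Theorems 7 and 9 of Lagier et al. (2026) are the closest results, and both follow from Theorem 4 below. Their proofs differentiate the path of smoothed minimizers. This accounts for the third derivative and for the last two conditions in (1).
- **MMSE Averaging.** Pesme et al. (2025) study (3) with $f=\frac12\|\cdot-y\|^2$ and $\lambda_k=\nu=0$. They obtain a rate $\tilde O(1/k)$ under a third-derivative bound, also for positive densities on an affine subspace.
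- **Annealing without convexity.** Hurault (2026) treats nonconvex problems with $\sigma_k$ decreasing to a positive floor, so the limiting objective remains smoothed. Park et al. (2026) let the noise vanish and prove stationarity in expectation for a stochastic scheme, assuming a continuously differentiable log-prior.

**Optimization perspective.** Convergence of convex gradient dynamics with a moving objective is classically proved by tracking the minimizer path (Attouch and Cominetti, 1996) or by assuming summable perturbations (Baillon and Cominetti, 2001; Attouch et al., 2018). Our criterion allows perturbations that are not summable. For a fixed convex objective, Cominetti et al. (2008) showed that Tikhonov selection needs no slow variation.

Several of our tools have precedents. Appendix B.2 follows the distance argument of Baillon and Cominetti (2001). Appendix B.4 uses the usual argument for anchored iterations (Xu, 2002), with an unperturbed orbit in place of a fixed point. Past iterates serve as comparison points in last-iterate analyses such as that of Shamir and Zhang (2013). Our counterexamples are in the spirit of the oscillating central paths of Gilbert et al. (2005) and Bolte and Pauwels (2022).

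## 4 Convergence Results

### 4.1 Assumptions on the problem

We use one assumption on the data-fidelity term and three nested classes of priors.

**H1.** $f$ is convex, bounded below and $L_f$-smooth, meaning that $\nabla f$ is $L_f$-Lipschitz.

**H2 (general priors).** $\mu$ is a log-concave probability measure.

**H3 (positive priors).** H2 holds and $V$ is finite on $\mathbb R^d$.

**H4 (smooth priors).** H3 holds and $V$ has a locally Lipschitz gradient.

**Discussion on the assumptions.** H1 and H4 are already weaker than the assumptions of Lagier et al. (2026). An integrable log-concave density tends to zero at infinity. Hence, under H1 and H2, $F$ is coercive and $S$ is nonempty, compact and convex. We write $x^\dagger=\operatorname{Proj}_S(u)$.

### 4.2 On the near-minimizers of the smoothed objectives

Fix $z\in S$ and translate so that $z=0$. Then $E$ is a linear subspace. Let $P$ be the orthogonal projection onto $E$, and let $Z$ be a standard Gaussian vector in $E$. With $\xi=-\nabla f(0)/\tau$, put
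$$D(x)=f(x)-f(0)-\langle\nabla f(0),x\rangle,\qquad W(x)=V(x)-V(0)-\langle\xi,x\rangle.$$
Optimality gives $\xi\in\partial V(0)$. Thus $D$ and $W$ are convex, nonnegative and zero at $0$, and $F-\min F=D+\tau W$. For $y\in E$, let $q_\sigma(y)=\mathbb E\,e^{-W(y+\sigma Z)}\in(0,1]$. Define
$$U_\sigma(x)=\frac{\|x-Px\|^2}{2\sigma^2}-\mathbb E\log q_\sigma(Px+\nu\sigma Z),\qquad \Psi_\sigma(x)=D(x)+\tau U_\sigma(x-\sigma^2\xi).$$

**Lemma 1.** *Under H1 and H2, $U_\sigma$ is nonnegative, convex and $\sigma^{-2}$-smooth. Iteration (3) is*
$$x_{k+1}=x_k-\alpha_k\nabla G_k(x_k),\qquad G_k=\Psi_{\sigma_k}+\tfrac{\lambda_k}2\|\cdot-u\|^2.$$

Let $\ell(\sigma)=\sqrt{2\log(1/\sigma)}$. For small $\sigma$, we measure the smoothing error on the scale
$$\rho(\sigma)=\sigma\big(\ell(\sigma)-1\big)\ \text{ in case H2},\qquad \rho(\sigma)=\sigma\ \text{ in case H3}.$$
The next result says that a good point at one noise level yields a good point at every smaller level, by contraction towards $z$.

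**Proposition 2 (Rescaling of near-minimizers).** *Assume H1 and either H2 or H3, with the corresponding $\rho$. Then $\inf\Psi_\sigma=O(\rho(\sigma))$. For every $M>0$ there are $C,s_*>0$ with the following property. If $0<\sigma\le s\le s_*$ and $\Psi_s(x)\le M\rho(s)$, then $\|x-Px\|\le Cs$ and*
$$\frac1{\rho(\sigma)}\Psi_\sigma\Big(\frac{\rho(\sigma)}{\rho(s)}Px\Big)\le\frac{\Psi_s(x)}{\rho(s)}+\frac C{\log^2(1/s)}.$$

The error term is summable over dyadic values of $s$. This lets us control the iteration across arbitrarily many scales.

**Proposition 3 (Stability of MAP estimates).** *Under the same assumptions, let $z\in S$ and $B,\delta>0$. There is $s_0>0$ with the following property. Suppose that $s_0\ge\sigma_0\ge\dots\ge\sigma_L>0$ and*
$$\sum_{k:\ s/2\le\sigma_k\le s}\alpha_k\rho(\sigma_k)\le B\qquad\text{for all }s>0. \tag{4}$$
*Then the iterates $w_0=z$, $w_{k+1}=w_k-\alpha_k\nabla\Psi_{\sigma_k}(w_k)$ satisfy $\|w_k-z\|\le\delta$ for all $k\le L+1$.*

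### 4.3 Convergence of the method

Call $I=\{k,\dots,l\}$ a *window*, and call it an *octave* if $\sigma_l\ge\sigma_k/2$. For a function $\omega$, set
$$\mathcal B_\omega(I)=\frac{\sum_{i\in I}\sigma_i^2\,\omega(\sigma_i)}{1+\sum_{i\in I}\sigma_i^2\lambda_i}.$$
This ratio compares the accumulated smoothing error with the accumulated regularization. To each class H$j$ we attach a condition C$j$.

- **C2.** $\mathcal B_\omega$ is bounded over all octaves, for $\omega(\sigma)=\sigma\sqrt{\log(e+1/\sigma)}$.
- **C3.** $\mathcal B_\omega$ is bounded over all octaves, for $\omega(\sigma)=\sigma$.
- **C4.** $\sup_{l\ge k}\mathcal B_\omega(\{k,\dots,l\})\to0$ as $k\to\infty$, for $\omega(\sigma)=\sigma^2$.

We say that a property holds *throughout H$j$* if it holds in every dimension, for all $f$ satisfying H1, all $\mu$ satisfying H$j$, and all $x_0,u$.

**Theorem 4 (Exact conditions for convergence).** *Fix $\tau>0$, $\nu\in\{0,1\}$ and a schedule, and let $(x_k)$ be given by (3).*

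*(i) Let $j\in\{2,3,4\}$. Then $\operatorname{dist}(x_k,S)\to0$ throughout H$j$ if and only if $\sum_k\sigma_k^2=\infty$.*

*(ii) Let $j\in\{2,3\}$. Then $(x_k)$ converges to a point of $S$ throughout H$j$ if and only if $\sum_k\sigma_k^2=\infty$ and C$j$ holds.*

*(iii) Let $j\in\{2,3,4\}$. Then $x_k\to x^\dagger$ throughout H$j$ if and only if $\sum_k\sigma_k^2\lambda_k=\infty$ and C$j$ holds.*

*For $j=4$, the conditions remain necessary if one considers only $f=0$ and $V\in C^\infty$ with bounded third derivative.*

**Remark 5.** C2 and C3 hold whenever $\omega(\sigma_k)=O(\lambda_k)$, and C4 holds whenever $\sigma_k^2=o(\lambda_k)$. So the first two conditions in (1) suffice for smooth priors. For every log-concave prior, $x_k\to x^\dagger$ as soon as
$$\sum_k\sigma_k^2\lambda_k=\infty\qquad\text{and}\qquad\sigma_k\sqrt{\log(1/\sigma_k)}=O(\lambda_k).$$

**Sketch of proof.** Appendix A proves Lemma 1 and Proposition 2. In Appendix B, we compare the unregularized iteration with a rescaled copy of its best past iterate. The growth of $\|w_k-z\|^2$ over one scale is then bounded, up to summable errors, by the decrease of the best value of $\Psi_\sigma/\rho(\sigma)$ seen so far. These decreases telescope, which gives Proposition 3. Sufficiency follows by comparing $(x_k)$ with unregularized orbits started in $S$. For necessity, Appendix C builds priors whose smoothed objectives favor opposite ends of a segment of MAP estimates on alternate octaves.

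## 5 Results for power schedules

**Corollary 6.** *Let $\sigma_k^2=\sigma_0^2(k+1)^{-\gamma}$ and $\lambda_k=\lambda_0(k+1)^{-\beta}$, with $\gamma,\beta>0$ and $\lambda_0\in(0,1]$. Let $\beta=\infty$ stand for $\lambda_k\equiv0$. The conditions in the table are necessary and sufficient for the stated property to hold throughout the class.*

| Priors | Convergence to a point of $S$ | Convergence to $x^\dagger$ |
|---|---|---|
| General (H2) | $\gamma\le1$ and ($\gamma>2/3$ or $\beta<\gamma/2$) | $\beta+\gamma\le1$ and $\beta<\gamma/2$ |
| Positive (H3) | $\gamma\le1$ and ($\gamma\ge2/3$ or $\beta\le\gamma/2$) | $\beta+\gamma\le1$ and $\beta\le\gamma/2$ |
| Smooth (H4) | not characterized here | $\beta+\gamma\le1$ and $\beta<\gamma$ |

*Proof.* The longest octave starting at $k$ has length of order $k$. The largest value of $\mathcal B_\omega$ over octaves starting at $k$ is therefore of order $\min\{k\sigma_k^2\omega(\sigma_k),\ \omega(\sigma_k)/\lambda_k\}$. This gives the conditions for convergence to a point of $S$.

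Next, $\sum_k\sigma_k^2\lambda_k=\infty$ means $\beta+\gamma\le1$. In that case $\gamma>2/3$ implies $\beta<\gamma/2$, and $\gamma\ge2/3$ implies $\beta\le\gamma/2$. This completes the first two rows. Finally, C4 holds if $\beta<\gamma$. If $\beta\ge\gamma$ and $\beta+\gamma\le1$, letting $l\to\infty$ shows that C4 fails. ∎

The exponents $\gamma=0.98$ and $\beta=0.01$ used in the experiments of Lagier et al. (2026) thus select $x^\dagger$ for every log-concave prior. The exponents $\gamma=1/2$ and $\beta=2/5$ also satisfy (1), but the iterates fail to converge for some positive log-concave prior.

## 6 Conclusion

Log-concavity alone suffices for GAMMA and its renoised variant to compute MAP estimates. The regularity of the prior determines which schedules are admissible, and Theorem 4 describes them exactly. One case remains open: the exact condition for convergence to an unspecified MAP estimate within the smooth class. Our results are asymptotic, and they concern exact denoisers and the exact expectation in (3).

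## A Results on the smoothed objectives (Section 4.2)

**Notation.** Constants $c,C>0$ may change from line to line. They may depend on the problem and on $z$, but not on the current noise level or iteration. Set $\kappa=\sqrt{1+\nu^2}$ and $\chi(t)=1-e^{-t}$, with $\chi(\infty)=1$. The function $\chi$ is increasing and subadditive. For $t\ge0$,
$$\max\{t-t^2/2,\ t/(1+t)\}\le\chi(t)\le t.$$

A nonnegative $L$-smooth function $h$ satisfies $\|\nabla h\|^2\le2Lh$, so
$$h(x+v)\le h(x)+\sqrt{2Lh(x)}\,\|v\|+\tfrac L2\|v\|^2. \tag{5}$$
If $K\subset E$ is convex and $g\in E\setminus K$, separating $g$ from $K$ gives
$$\mathbb P(Z\notin K)\ge\mathbb P\big(\mathcal N(0,1)>\|g\|\big)\ge\frac{c\,e^{-\|g\|^2/2}}{1+\|g\|}. \tag{6}$$
We also use the Gaussian tail bound $\mathbb P(\|Z\|>\ell(\sigma)+1)=O(\sigma)$.

For small $\sigma$, the function $\rho$ is increasing, $\rho(\sigma)/\sigma\ge1$ is nonincreasing, and $\rho(2\sigma)\ge\frac32\rho(\sigma)$. Moreover $\rho\asymp\omega$, for the function $\omega$ in C2 or C3 respectively.

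### A.1 Proof of Lemma 1

Up to a factor independent of $x$, the density $p_\sigma(x)$ equals $e^{-\|x-Px\|^2/(2\sigma^2)}\,\mathbb E\,p(Px+\sigma Z)$. Substitute $p(y)=p(0)e^{-\langle\xi,y\rangle-W(y)}$ and complete the square. With $x'=x-\sigma^2\xi$, this gives
$$-\log p_\sigma(x)=\langle\xi,x\rangle+\frac{\|x'-Px'\|^2}{2\sigma^2}-\log q_\sigma(Px')+\text{const}.$$
Averaging over $x+\nu\sigma\varepsilon$ and using (2) proves the claims on $U_\sigma$. It also shows that $\Psi_\sigma$ differs by a constant from $f-\tau\mathbb E\log p_\sigma(\cdot+\nu\sigma\varepsilon)$. Tweedie's formula and $(1-\alpha_k)\sigma_k^2=\alpha_k\tau$ give the gradient form. ∎

### A.2 Removing the logarithm

For $y\in E$, define
$$Q_\sigma(y)=D(y)+\tau\,\mathbb E\,\chi\big(W(y+\kappa\sigma Z)\big).$$

**Lemma 7.** *There are $c_0,C>0$ such that the following hold for $\sigma\le1$, with $\Delta_\sigma(a)=C(a^{5/4}+\sigma\sqrt a+\sigma^2)$.*

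*(a) If $a=\Psi_\sigma(x)\le c_0$, then $\|x-Px\|\le C\sigma$ and $Q_\sigma(Px)\le a+\Delta_\sigma(a)$.*

*(b) If $y\in E$ and $a=Q_\sigma(y)\le c_0$, then $F(y)-\min F\le4a$ and $\Psi_\sigma(y)\le a+\Delta_\sigma(a)$.*

*Proof.* (a) Applying (5) to $U_\sigma$ gives $D(x)+\tau U_\sigma(x)\le a+C(\sigma\sqrt a+\sigma^2)$. Hence $\|x-Px\|\le\sigma\sqrt{2U_\sigma(x)}\le C\sigma$. Applying (5) to $D$ then gives $D(Px)\le D(x)+C(\sigma\sqrt a+\sigma^2)$. Finally, $-\log q_\sigma\ge1-q_\sigma$ yields $U_\sigma(x)\ge\mathbb E\chi(W(Px+\kappa\sigma Z))$.

(b) Let $t=\mathbb E\chi(W(y+\kappa\sigma Z))\le a/\tau$, and take $c_0\le\tau/4$. Convexity gives $\max\{W(y+v),W(y-v)\}\ge W(y)$. By symmetry of $Z$, we get $\chi(W(y))\le2t\le1/2$. Thus $W(y)\le4t$, which is the first claim.

By (5), the second claim follows once we show
$$U_\sigma(y)\le t+Ct^{5/4}. \tag{7}$$
If $\nu=0$, then $U_\sigma(y)=-\log(1-t)$ and (7) is clear.

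If $\nu=1$, let $h(g)=-\log q_\sigma(y+\sigma g)$ for $g\in E$. This function is nonnegative and $1$-smooth, with $\mathbb Eh(Z)=U_\sigma(y)$ and $\mathbb E\chi(h(Z))=t$. For $c_0$ small, $h\le1$ somewhere in the unit ball. So $h(g)\le C(1+\|g\|^2)$ by (5).

Gaussian hypercontractivity (Nelson, 1973) states that, for $r\in[0,1]$, the Gaussian $L^2$ norm of $g\mapsto\mathbb E\varphi(rg+\sqrt{1-r^2}Z)$ is at most the Gaussian $L^{1+r^2}$ norm of $\varphi$. Take $r=1/\sqrt2$ and $\varphi=\chi(W(y+\sqrt2\sigma\,\cdot))$. The averaged function is $\chi\circ h$, and $0\le\varphi\le1$, so $\mathbb E\chi(h(Z))^2\le t^{4/3}$. Hölder's inequality and $\chi\le1$ now give
$$\mathbb Eh-t\le\mathbb Eh^2\le\mathbb E\big[(1+h)^2\chi(h)^2\big]\le\big(\mathbb E(1+h)^{32}\big)^{1/16}\big(\mathbb E\chi(h)^2\big)^{15/16}\le Ct^{5/4}.$$
This proves (7). ∎

When $a=O(\rho(\sigma))$, the error $\Delta_\sigma(a)$ is $O(\rho(\sigma)^{5/4})$.

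### A.3 Proof of Proposition 2

**Size of the infimum.** In case H3, $\chi(W(v))\le C\|v\|$ for all $v$, so $Q_\sigma(0)=O(\sigma)$.

In case H2, choose a ball of $E$, with center $w$ and radius $r$, on which $W$ is bounded. Let $t=\kappa\sigma(\ell(\sigma)+1)/r$. For small $\sigma$, convexity gives $W\le Ct$ on the ball of $E$ with center $tw$ and radius $tr$. Therefore
$$Q_\sigma(tw)\le Ct+\tau\,\mathbb P(\|Z\|>\ell(\sigma)+1)=O(\rho(\sigma)).$$
In both cases, Lemma 7(b) gives $\inf\Psi_\sigma=O(\rho(\sigma))$.

**Reduction to one scale.** Let $s$ be small, $\sigma\in[s/2,s]$ and $\theta=\rho(\sigma)/\rho(s)\in[\sigma/s,1]$. We claim that, for $y\in E$,
$$Q_s(y)\le(M+2)\rho(s)\quad\Longrightarrow\quad\frac{Q_\sigma(\theta y)}{\rho(\sigma)}\le\frac{Q_s(y)}{\rho(s)}+\frac C{\ell(s)^6}. \tag{8}$$

This claim implies the proposition. For any $\sigma\le s$, apply Lemma 7(a) at level $s$, then (8) along $s,s/2,s/4,\dots,\sigma$, and then Lemma 7(b) at level $\sigma$. The errors add up to at most
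$$C\rho(s)^{1/4}+C\sum_{j\ge0}\ell(2^{-j}s)^{-6}=O\big(\log^{-2}(1/s)\big).$$
For small $s$ this is less than $1$, so the hypothesis of (8) persists along the chain.

To prove (8), put $H(g)=W(y+\kappa sg)$ and $b=\sigma/(\theta s)\le1$. Since $D$ and $W$ are convex and vanish at $0$,
$$Q_\sigma(\theta y)\le\theta D(y)+\tau\,\mathbb E\chi(\theta H(bZ)). \tag{9}$$
The power series of $1-(1-c)^\theta$ in $c$ has nonnegative coefficients with sum $1$, and its first term is $\theta c$. Taking $c=\chi(t)$ gives
$$\chi(\theta t)\le\theta\chi(t)+(1-\theta)\chi(t)^2,\qquad t\in[0,\infty]. \tag{10}$$

**Case H3.** Here $b=1$. By Lemma 7(b), $y$ lies in a fixed compact set and $W(y)=O(s)$. Since $W$ is locally Lipschitz and $\chi\le1$, we have $\chi(H(g))\le Cs(1+\|g\|)$. Then (9) and (10) give $Q_\sigma(\theta y)\le\theta Q_s(y)+Cs^2$, which implies (8).

**Case H2.** Write $\ell=\ell(s)$, $\ell'=\ell(\sigma)$ and $a=\ell^{-6}$. Define
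$$X_\theta(g)=\chi(\theta H(g))+\chi(\theta H(-g)),\qquad Y(g)=\min\{a,\ H(g)+H(-g)\},\qquad T=(X_\theta-\theta Y)_+.$$
We prove three facts.

*Fact 1: $Y(bg)\le Y(g)$.* This holds because $t\mapsto H(tg)+H(-tg)$ is even and convex.

*Fact 2: $Y+T\le(1+2a)X_1$.* If $H(g)+H(-g)\le a$, then $T=0$ and $Y\le(1+a)X_1$. Otherwise $Y=a$ and $X_1\ge\chi(a)\ge a/(1+a)$. By (10),
$$Y+T\le\max\Big\{a,\ \theta X_1+(1-\theta)\big(\min\{X_1^2,X_1\}+a\big)\Big\}.$$
It remains to check that $\min\{t^2,t\}+a\le(1+2a)t$ for $t\ge a/(1+a)$. This is clear for $t\ge1$. On $[a/(1+a),1]$, the convex function $t+a/t$ is at most $1+2a$ at both endpoints, hence everywhere.

*Fact 3: $\mathbb ET(bZ)\le\theta\,\mathbb ET(Z)$.* If $T(g)>0$, then $g$ or $-g$ lies outside the convex set $\{H\le a/2\}$. Markov's inequality gives
$$\mathbb P(H(Z)>a/2)\le\frac{Q_s(y)}{\tau\chi(a/2)}\le C\ell^7e^{-\ell^2/2}.$$
By (6), $\|g\|^2\ge\ell^2-C\log\ell$. With $n=\dim E$ and $s$ small, it follows that $\|g\|^2-n\ge\ell(\ell-1)$. Next, $b=(\ell-1)/(\ell'-1)$ and $\ell'\ge\ell$, so
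$$b^{-2}-1=\frac{\ell'^2-\ell^2}{(\ell-1)^2}\Big(1-\frac2{\ell+\ell'}\Big)\ge\frac{2\log(s/\sigma)}{\ell(\ell-1)}.$$
At such a point $g$, the ratio of the density of $bZ$ to that of $Z$ is
$$b^{-n}e^{-(b^{-2}-1)\|g\|^2/2}\le e^{-(b^{-2}-1)(\|g\|^2-n)/2}\le\sigma/s\le\theta.$$
This proves Fact 3.

Since $X_\theta\le\theta Y+T$, the three facts give
$$\mathbb EX_\theta(bZ)\le\theta\,\mathbb E[Y(Z)+T(Z)]\le\theta(1+2a)\,\mathbb EX_1(Z).$$
By symmetry of $Z$ and (9), $Q_\sigma(\theta y)\le\theta(1+2a)Q_s(y)$. This implies (8). ∎

## B Proofs of convergence (Section 4.3)

### B.1 A one-step inequality

**Lemma 8.** *Let $G\ge0$ be convex and $L$-smooth, and let $\alpha>0$ satisfy $\alpha L\le1+\eta$ with $0\le\eta\le1/4$. For $x^+=x-\alpha\nabla G(x)$ and every $w$,*
$$\|x^+-w\|^2\le\|x-w\|^2+2\alpha\big(G(w)-G(x^+)\big)+5\eta\alpha G(w).$$

*Proof.* Increase $L$ so that $\alpha L=1+\eta$. Put $g=\nabla G(x)$ and $g'=\nabla G(w)$. By Nesterov (2004, Theorem 2.1.5),
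$$\langle g,x-w\rangle\ge G(x)-G(w)+\frac{\|g-g'\|^2}{2L},\qquad G(x)\ge G(x^+)+\alpha\Big(1-\frac{\alpha L}2\Big)\|g\|^2.$$
Expanding $\|x^+-w\|^2$ gives the claim with its last term replaced by
$$\frac\alpha L\big(\eta(1+\eta)\|g\|^2-\|g-g'\|^2\big).$$
To conclude, use $\|g\|^2\le2\|g-g'\|^2+4LG(w)$ and $2\eta(1+\eta)\le1$. ∎

Set $a_k=\alpha_k\lambda_k$ and $\eta_k=(L_f+1)\alpha_k$. Once $\eta_k\le1/4$, Lemma 8 applies to $G_k$ and to $\Psi_{\sigma_k}$, with step $\alpha_k$ and $\eta=\eta_k$. Since $G_k$ is $\lambda_k$-strongly convex, the map $\mathcal T_k=\mathrm{Id}-\alpha_k\nabla G_k$ is then Lipschitz with constant $\max\{1-a_k,\eta_k\}=1-a_k$. In this appendix we consider only such indices. Note that $\alpha_k\asymp\sigma_k^2$.

### B.2 Sufficiency in Theorem 4(i)

Fix $\delta>0$. There is $c>0$ such that $\Psi_\sigma(x)\ge c$ whenever $\sigma$ is small and $\operatorname{dist}(x,S)\ge\delta$. Indeed, suppose that $\sigma\to0$ and $\Psi_\sigma(x)\to0$ along a sequence. Lemma 7 gives $\|x-Px\|\to0$ and $F(Px)\to\min F$. Since $F$ is coercive and lower semicontinuous, $\operatorname{dist}(x,S)\to0$.

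Take $w$ in the relative interior of $\operatorname{dom}V$. For $t\in(0,1]$, the set $S_t=(1-t)S+tw$ is a compact subset of that relative interior, where $W$ is continuous. Hence
$$\limsup_{\sigma\to0}\ \sup_{S_t}Q_\sigma\le\sup_{S_t}(F-\min F)\le t\,(F(w)-\min F).$$
By Lemma 7(b), we can fix $t$ so that $G_k\le c/4$ on $S_t$ for all large $k$, and so that the Hausdorff distance between $S$ and $S_t$ is at most $\delta$.

Let $r_k=\operatorname{dist}(x_k,S_t)$. Lemma 8, applied at the projection of $x_k$ onto $S_t$, gives
$$r_{k+1}^2\le r_k^2+c\alpha_k-2\alpha_kG_k(x_{k+1}).$$
So for every large $k$, either $r_{k+1}<2\delta$ or $r_{k+1}^2\le r_k^2-c\alpha_k$. Since $\sum_k\alpha_k=\infty$, the sequence $(r_k)$ enters $[0,2\delta)$ and stays there. Thus $\limsup_k\operatorname{dist}(x_k,S)\le3\delta$. ∎

### B.3 Proof of Proposition 3

Take $z=0$. By Proposition 2, the number $m=\liminf_{\sigma\to0}\inf\Psi_\sigma/\rho(\sigma)$ is finite. Let $\phi(s)=C/\log^2(1/s)$ be the error term of that proposition for $M=m+1$. Fix $\zeta\in(0,1)$.

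Choose a small $s$ and a point $x$ with $\Psi_s(x)/\rho(s)+\phi(s)\le m+\zeta$. Put $v_{-1}=Px/\rho(s)$, and keep this vector fixed from now on. For $s_0$ small enough and all $\sigma\le s_0$,
$$\Psi_\sigma(\rho(\sigma)v_{-1})\le(m+\zeta)\rho(\sigma),\qquad\inf\Psi_\sigma\ge(m-\zeta)\rho(\sigma).$$

Write $N_k=\|w_k\|^2$. For $0\le k\le L$, set
$$\rho_k=\rho(\sigma_k),\quad R_k=1/\rho_k,\quad\phi_k=\phi(\sigma_k),\quad J_k=R_k\Psi_{\sigma_k}(w_{k+1})+\phi_k,\quad v_k=R_kPw_{k+1}.$$
Also set $R_{-1}=R_0/4$ and $J_{-1}=m+\zeta$. The sequence $(R_k)$ is nondecreasing, and $J_k\ge m-\zeta$ for all $k$.

**Step 1: comparison with a past iterate.** Let $-1\le i<l\le L$ with $J_i\le m+\zeta$. For $k>i$ we have $\Psi_{\sigma_k}(\rho_kv_i)\le\rho_kJ_i$, by Proposition 2. Apply Lemma 8 with $w=\rho_kv_i$ and multiply by $R_k$. Since $5\eta_k(m+1)\le2\phi_k$ for small $s_0$,
$$R_k(N_{k+1}-N_k)-2\langle v_i,w_{k+1}-w_k\rangle\le2\alpha_k(J_i-J_k+2\phi_k). \tag{11}$$

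For small $s_0$, we also have
$$2\langle v_i,w_{l+1}-w_{i+1}\rangle\le R_i(N_{l+1}-N_{i+1})+1. \tag{12}$$
Indeed, if $i\ge0$, the left side is at most $R_i(N_{l+1}-\|Pw_{i+1}\|^2)$, and $R_i\|w_{i+1}-Pw_{i+1}\|^2\le C\sigma_i\le1$. If $i=-1$, then $w_0=0$ and the left side is at most $R_{-1}N_{l+1}+4\rho_0\|v_{-1}\|^2$.

Sum (11) over $i<k\le l$ and use (12). The left side becomes $\sum_k(R_k-R_i)(N_{k+1}-N_k)$. Summation by parts yields
$$\sum_{k=i+1}^l(R_k-R_{k-1})(N_{l+1}-N_k)\le1+2\sum_{k=i+1}^l\alpha_k(J_i-J_k+2\phi_k). \tag{13}$$

**Step 2: growth over one scale.** For $t\ge R_{-1}$, with $k$ ranging over $\{-1,\dots,L\}$, define
$$\bar N(t)=\max_{R_k\le t}N_{k+1},\qquad\psi(t)=\min_{R_k\le t}J_k\in[m-\zeta,m+\zeta].$$
Let $t\ge R_0$, and let $\sigma_*$ be the smallest $\sigma_k$ with $R_k\le t$. Applying (4) to the intervals $[2^j\sigma_*,2^{j+1}\sigma_*]$ gives
$$\sum_{k\ge0:\ R_k\le t}\alpha_k\le Bt\sum_{j\ge0}(2/3)^j=3Bt.$$

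Suppose that $\bar N(t)>\bar N(t/2)$. Choose $l$ with $t/2<R_l\le t$ and $N_{l+1}=\bar N(t)$. Choose $i$ with $R_i\le t/4$ and $J_i=\psi(t/4)$. Every term on the left of (13) is then nonnegative. The terms with $R_{k-1}\le t/2$ have $N_k\le\bar N(t/2)$, and their weights $R_k-R_{k-1}$ add up to at least $t/4$. On the right of (13), $J_i-J_k\le\psi(t/4)-\psi(t)$. Dividing by $t/4$, we obtain
$$\bar N(t)-\bar N(t/2)\le\frac4t+24B\big(\psi(t/4)-\psi(t)\big)+\frac{16}t\sum_{k\ge0:\ R_k\le t}\alpha_k\phi_k. \tag{14}$$
Since $\psi$ is nonincreasing, (14) also holds when $\bar N(t)=\bar N(t/2)$.

**Step 3: summation over scales.** Sum (14) over $t=2^jR_0$, $j\ge0$. We have $\bar N(R_0/2)=0$, and the differences of $\psi$ add up to at most $4\zeta$. Using (4) again,
$$\max_kN_k\le8\rho_0+96B\zeta+32\sum_k\alpha_k\rho_k\phi_k\le8\rho(s_0)+96B\zeta+32B\sum_{j\ge0}\phi(2^{-j}s_0).$$
The last sum is $O(1/\log(1/s_0))$. Choosing first $\zeta$ and then $s_0$ small makes the bound at most $\delta^2$. ∎

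### B.4 Sufficiency in Theorem 4(ii) and (iii)

Assume H$j$ and C$j$. In both parts $\sum_k\sigma_k^2=\infty$, so $\operatorname{dist}(x_k,S)\to0$ by (i).

Fix $z\in S$ and $\Lambda>0$. On a window $I=\{k,\dots,l\}$, let $w_k=z$ and $w_{i+1}=w_i-\alpha_i\nabla\Psi_{\sigma_i}(w_i)$. We claim that
$$\max_{k\le i\le l+1}\|w_i-z\|\to0\quad\text{as }k\to\infty,\ \text{ uniformly over windows with }\sum_{i\in I}a_i\le\Lambda. \tag{15}$$

For $j\in\{2,3\}$, the indices $i\in I$ with $s/2\le\sigma_i\le s$ form an octave, if there are any. So C$j$ gives (4) with a constant $B$ independent of $I$, and Proposition 3 proves (15).

For $j=4$, take $z=0$. Then $\chi(W(v))\le C\|v\|^2$, so $Q_\sigma(0)=O(\sigma^2)$, and $\Psi_\sigma(0)=O(\sigma^2)$ by Lemma 7(b). Lemma 8 gives $\|w_{i+1}\|^2\le\|w_i\|^2+C\sigma_i^4$, and C4 proves (15).

We now use the identity
$$x_{i+1}-w_{i+1}=\mathcal T_ix_i-\mathcal T_iw_i+a_i(u-w_i). \tag{16}$$

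**Case $\sum_ia_i<\infty$.** Let $z\in S$ be a cluster point of $(x_k)$. Now (15) applies to all windows. By (16), as $k\to\infty$,
$$\sup_{l\ge k}\|x_l-z\|\le\|x_k-z\|+C\sum_{i\ge k}a_i+o(1).$$
Letting $k\to\infty$ along a subsequence with $x_k\to z$ shows that the whole sequence converges to $z$.

**Case $\sum_ia_i=\infty$.** Take $z=x^\dagger$. Split the large indices into windows $I_n=\{k_n,\dots,k_{n+1}-1\}$ with $1\le\sum_{i\in I_n}a_i\le2$. Restart $w$ at $z$ on each window. The inequality $\|v+v'\|^2\le\|v\|^2+2\langle v',v+v'\rangle$ and (16) give
$$\|x_{i+1}-w_{i+1}\|^2\le(1-a_i)\|x_i-w_i\|^2+2a_i\langle u-w_i,\ x_{i+1}-w_{i+1}\rangle.$$
We have $\langle u-z,x-z\rangle\le0$ for all $x\in S$. By (15) and $\operatorname{dist}(x_i,S)\to0$, the last term is therefore at most $a_i\delta_n$ on $I_n$, where $0\le\delta_n\to0$. Iterating over $I_n$ and using (15) once more,
$$\|x_{k_{n+1}}-z\|\le e^{-1/2}\|x_{k_n}-z\|+o(1),\qquad\max_{i\in I_n}\|x_i-z\|\le\|x_{k_n}-z\|+o(1).$$
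Hence $x_k\to x^\dagger$. ∎

## C Necessity of the conditions

Throughout, $b$ is an even convex $C^\infty$ function on $\mathbb R$ that vanishes exactly on $[-1,1]$ and is affine on each side outside $[-2,2]$. Potentials $V$ are given up to their normalizing constant. Generic points are written $v=(v_1,v_2,\dots)$, and $e_1$ is the first basis vector.

### C.1 The two divergent series

Suppose that $\sum_k\sigma_k^2<\infty$. Take $d=1$, $f=0$, $u=0$, $x_0=1$ and a standard Gaussian prior. Then
$$x_{k+1}=\Big(\alpha_k(1-\lambda_k)+\frac{1-\alpha_k}{1+\sigma_k^2}\Big)x_k.$$
The factors are positive and equal to $1-O(\sigma_k^2)$. So $x_k$ has a positive limit, whereas $S=\{0\}$.

Suppose that $\sum_k\sigma_k^2\lambda_k<\infty$. Take $d=1$, $f=0$, $V=b$, $x_0=0$ and $u=1/2$, so that $x^\dagger=1/2$. The map $x\mapsto\mathbb E\,\mathrm{MMSE}_\sigma(x+\nu\sigma\varepsilon)$ is odd, and it is $1$-Lipschitz by (2). Hence $|x_{k+1}|\le(1-a_k)|x_k|+a_k/2$. It follows that
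$$\sup_k|x_k|\le\tfrac12\Big(1-\prod_{i\ge0}(1-a_i)\Big)<\tfrac12,$$
so $x_k\not\to x^\dagger$.

### C.2 Necessity of C4

Let $N$ be a convex $C^\infty$ function on $\mathbb R^2$ with $N(v)\ge\|v\|$, and with equality for $\|v\|\ge1/2$. Take $f=0$, $u=0$ and
$$V(v)=N(v-2e_1)+v_1-2+b(v_1).$$
This potential is convex, coercive and minimal at $0$, so $x^\dagger=0$. Its derivatives of every positive order are bounded. On $[-1,1]^2$,
$$\partial_1V(v)=1-\frac{2-v_1}{\|v-2e_1\|}\ge cv_2^2.$$

The quantity $-\partial_1\log p_\sigma(v)=\mathbb E[(p\,\partial_1V)(v+\sigma Z)]/p_\sigma(v)$ is bounded uniformly in $v$ and $\sigma$. For $\|v\|\le1/2$ and small $\sigma$, it is at least $c\sigma^2$, because $v+\sigma Z$ leaves the square with probability $o(\sigma^2)$. Averaging over the renoising gives $\partial_1\Psi_\sigma(v)\ge c\sigma^2$ for $\|v\|\le1/4$ and small $\sigma$.

Suppose that $x_k\to0$. Summing the first coordinate of the iteration over $I=\{k,\dots,l\}$ gives, uniformly in $l$ as $k\to\infty$,
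$$c\sum_{i\in I}\sigma_i^4\le\langle x_k-x_{l+1},e_1\rangle+\sum_{i\in I}a_i\|x_i\|=o(1)\Big(1+\sum_{i\in I}\sigma_i^2\lambda_i\Big).$$
This is C4. ∎

### C.3 A criterion for oscillation

Suppose that C$j$ fails for some $j\in\{2,3\}$, and let $\omega$ be the corresponding function. By C.1, we may assume $\sum_k\sigma_k^2=\infty$.

Put $\delta_n=100^{-n}/n!$ for $n\ge1$. Only finitely many octaves start before a given index. We can therefore choose successive disjoint octaves $I_n$, with initial noise levels $s_n<1$, such that
$$\delta_n\mathcal B_\omega(I_n)\to\infty,\qquad\delta_n\ell(s_n)\to\infty,\qquad s_n/s_{n-1}=o(\delta_n). \tag{17}$$
We also require that $r_n=\kappa s_n\ell(s_n)$ satisfy $r_1\le1/100$ and $r_{n+1}\le r_n/100$.

**Lemma 9.** *Consider a problem satisfying H1 and H2, with $E=\mathbb R^d$ and $z=0\in S$. Suppose that, for all large $n$, there are points $(y_k)_{k\in I_n}$ such that:*

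- *their norms and their total variation over $I_n$ are bounded uniformly in $n$;*
- *$Q_{\sigma_k}(y_k)=O(\omega(s_n))$;*
- *$Q_{\sigma_k}(v)\ge Q_{\sigma_k}(y_k)+c\,\delta_n\omega(s_n)$ whenever $(-1)^nv_1\le1/4$, for a fixed $c>0$.*

*Then $(x_k)$ does not converge, for any $x_0$ and $u$.*

*Proof.* At values of order $\omega(s_n)$, the errors in Lemma 7 are $O(\omega(s_n)^{5/4})$, which is $o(\delta_n\omega(s_n))$ by (17). So the last two hypotheses also hold for $\Psi$ in place of $Q$, with $c/2$ in place of $c$.

The sequence $(x_k)$ is bounded by Theorem 4(i). Suppose that $(-1)^n\langle x_{k+1},e_1\rangle\le1/4$ for all $k\in I_n$. Lemma 8 gives
$$\|x_{k+1}-y_k\|^2\le\|x_k-y_k\|^2-c\,\delta_n\omega(s_n)\alpha_k+Ca_k+C\alpha_k^2.$$
Since $\alpha_k=o(\delta_n\omega(s_n))$, summing over $I_n$ yields
$$\delta_n\omega(s_n)\sum_{k\in I_n}\alpha_k\le C\Big(1+\sum_{k\in I_n}a_k\Big).$$
As $\omega$ is increasing, this contradicts (17) for large $n$. So $\langle x_k,e_1\rangle$ is above $1/4$ infinitely often and below $-1/4$ infinitely often. ∎

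To check the last hypothesis, it suffices to consider points $v$ with $Q_{\sigma_k}(v)\le Q_{\sigma_k}(y_k)+\omega(s_n)$. Below, $\sigma=\sigma_k\in[s_n/2,s_n]$, and all estimates are uniform over $k\in I_n$.

### C.4 Necessity of C3

Take $d=2$, $f=0$ and $V=W$, where
$$W(v)=(|v_1|-1)_++|v_2|+\sum_{m\ge1}\delta_m\Big(|v_2|-s_m\big(2+(-1)^mv_1\big)\Big)_+.$$
This function is convex, Lipschitz, coercive and zero at $0$, so H3 holds. Put $\sigma'=\kappa\sigma$ and
$$g(t)=\sigma'\,\mathbb E|Z_2|+\delta_n\,\mathbb E\big(\sigma'|Z_2|-ts_n\big)_+.$$

**Upper bound.** Let $y_k=((-1)^n/2,0)$. At the point $y_k+\sigma'Z$, the $m$-th term of the series is at most $\delta_m(\sigma'(|Z_1|+|Z_2|)-s_m)_+$. In expectation, the terms $m>n$ contribute $O(\sigma\sum_{m>n}\delta_m)$. The terms $m<n$ contribute $O(\sigma^2/s_{n-1})$, because $(t-s)_+\le t^2/s$. The first term of $W$, and the effect of $Z_1$ on the $n$-th term, contribute $O(\sigma^2)$. By (17),
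$$Q_\sigma(y_k)\le\tau\,\mathbb EW(y_k+\sigma'Z)\le\tau g(5/2)+o(\delta_ns_n).$$

**Lower bound.** Suppose that $Q_\sigma(v)=O(\sigma)$ and $(-1)^nv_1\le1/4$. Lemma 7(b) gives $W(v)=O(\sigma)$. Since $W$ is Lipschitz,
$$Q_\sigma(v)\ge\tau\,\mathbb EW(v+\sigma'Z)-O(\sigma^2).$$
Keep only the term $|v_2|$ of $W$ and the $n$-th term of the series, and apply Jensen's inequality in $Z_1$. The resulting expectation is even and convex in $v_2$, hence minimal at $v_2=0$. So $Q_\sigma(v)\ge\tau g(9/4)-O(\sigma^2)$.

Finally, $\sigma'\ge s_n/2$ gives $g(9/4)-g(5/2)\ge\frac14\delta_ns_n\,\mathbb P(|Z_2|\ge5)$. Lemma 9 applies. ∎

### C.5 Necessity of C2

Let $h_m(t)=\delta_mr_m(2+(-1)^mt)/16$. Define $b_m>0$ by $1+b_m^2+(\delta_mr_m/16)^2=(2+\delta_m)^2$. Take $d=3$, $f(v)=\frac12(v_3+1)^2$, and the uniform prior on
$$K=\big\{v:\ |v_1|\le1,\ \ v_3\le1,\ \ v_3+h_m(v_1)\ge b_m|v_2|\text{ for all }m\big\}.$$
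Letting $m\to\infty$ shows that $v_3\ge\sqrt3\,|v_2|$ on $K$. So $K$ is compact and convex, it contains $(0,0,1/2)$ in its interior, and $0\in S$. Here $D(v)=v_3^2/2$, while $W(v)=v_3/\tau$ on $K$ and $W=\infty$ outside.

The closed ball with center $v$ and radius $r$ lies in $K$ if and only if
$$|v_1|\le1-r,\qquad v_3\le1-r,\qquad v_3\ge b_m|v_2|+(2+\delta_m)r-h_m(v_1)\ \text{ for all }m. \tag{18}$$
For $r\in[r_n/4,2r_n]$ and $|v_1|\le1$, the quantity $\delta_mr-h_m(v_1)$ is largest at $m=n$. Indeed, it is at least $\delta_nr_n/16$ for $m=n$, at most $\delta_nr_n/50$ for $m>n$, and negative for $m<n$. For large $n$, both radii $r^\pm=\kappa\sigma(\ell(\sigma)\pm1)$ lie in $[r_n/4,2r_n]$.

**Upper bound.** Let
$$t_k=(2+\delta_n)r^+-h_n\big((-1)^n/2\big)=O(r_n),\qquad y_k=\big((-1)^n/2,\ 0,\ t_k\big).$$
For large $n$, the coordinate $t_k$ is monotone on $I_n$, so the total variation of $(y_k)$ is $O(r_n)$. By (18), $K$ contains the ball with center $y_k$ and radius $r^+$. Hence
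$$Q_\sigma(y_k)\le t_k^2/2+\mathbb E|t_k+\kappa\sigma Z_3|+\tau\,\mathbb P(\|Z\|>\ell(\sigma)+1)\le t_k+O(\sigma).$$

**Lower bound.** Suppose that $Q_\sigma(v)=O(r_n)$ and $(-1)^nv_1\le1/4$. Then $\mathbb P(v+\kappa\sigma Z\notin K)=O(\sigma\ell(\sigma))$. If the ball with center $v$ and radius $r^-$ were not contained in $K$, then (6) would make this probability at least $c\sigma e^{\ell(\sigma)}/\ell(\sigma)$. This is impossible for large $n$, so (18) holds with $r=r^-$.

Lemma 7(b) gives $0\le v_3=O(r_n)$. Moreover, $\chi(W(w))\ge w_3/\tau-w_3^2/\tau^2$ for every $w\in\mathbb R^3$. Since $r_n^2=O(\sigma)$ and $r^+-r^-=2\kappa\sigma$,
$$Q_\sigma(v)\ge v_3-O(r_n^2)\ge(2+\delta_n)r^--h_n(v_1)-O(\sigma)\ge t_k+\frac{\delta_nr_n}{64}-O(\sigma).$$

By (17), $\sigma=o(\delta_nr_n)$. Since $r_n\asymp\omega(s_n)$, Lemma 9 applies. This completes the proof of Theorem 4. ∎
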